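# Surrogate Least Squares for Functional Linear Operator Quantile Regression: A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Lai and Kong fit functional linear operator quantile regression by repeated least squares on a surrogate response. Their general theorem asserts that each population step exists and squares the error. We show that all three parts of that theorem can fail under its conditions, so it cannot be proved as printed. We then give a short proof of a corrected version. The corrected surrogate uses the quantile score at each time point instead of its time average, with a density weight that is bounded below and accurate to the order of the current error. For an arbitrary linear operator, convergence is locally quadratic in any Hilbert norm equivalent to both the $L_2$ and the $L_3$ norm of the fitted values. For the varying coefficient model, the functional linear model and the model with a known history index, it is locally quadratic in the coefficient norm, pointwise and uniformly in time. Here we require that the principal component scores obey a third-moment bound and that each has mean zero given the others. The eigenvalues may tend to zero at any rate. All results concern the population iteration.

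*Key words and phrases:* Functional data analysis, Linear operator, Newton iteration, Quadratic convergence, Quantile regression, Surrogate response.

## 1. Introduction

Longitudinal studies often record both the predictor and the response as curves. Least squares methods suit such data because they need only means and covariances, which can be estimated by pooling subjects; see Yao et al. (2005) and Şentürk and Müller (2010). Quantile regression (Koenker, 2005) describes more of the response distribution, but has no comparable normal equation.

Zhou, Lai and Kong (preprint), henceforth ZLK, bridge this gap for the functional linear operator quantile regression (FLOQR) model

$$
Y(t)=(\mathcal L_X\beta_\tau)(t)+\varepsilon(t),\qquad t\in\mathcal T. \tag{1.1}
$$

They replace $Y$ by a surrogate built from the current coefficient, solve a least squares problem, and repeat. Their Theorem 2.1, which we call *the ZLK theorem*, is the guarantee for the general framework. It states that (a) each step has a unique solution, (b) one step squares the error, and (c) this improvement compounds.

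The closest earlier work is Chen et al. (2020), who introduced the surrogate for a scalar response and a vector predictor. They explain its quadratic convergence by a Taylor expansion of the expected score, and their theory assumes covariance eigenvalues bounded away from zero. For functional predictors, Kato (2012) studied quantile regression on principal components. He et al. (2010, Theorem 2.3) characterized when the functional normal equation is solvable. Belloni and Chernozhukov (2011) controlled the nonlinearity of the quantile loss by comparing third and second moments of the design, and we borrow that idea.

Passing from vectors to curves raises three difficulties. (a) The score is a function of time, and averaging it discards information. (b) Squaring is not a bounded operation on $L_2(\mathcal T)$. (c) The covariance operator has no bounded inverse. Each of them produces a counterexample to the ZLK theorem.

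This article makes three contributions. First, Proposition 2.1 gives these counterexamples. A proof of the printed statement is therefore impossible, and **what we prove is a corrected statement**. Second, Theorem 2.1 establishes (a)–(c) for an arbitrary operator, with the pointwise surrogate, suitable density weights and a moment condition. Its proof consists of one conditional expectation, one derivative bound and Hölder's inequality. It uses no Hessian or eigenfunction expansion. Third, Theorem 3.1 establishes (a)–(c) in the coefficient norm for the three models of ZLK, with the history index known, under two conditions on the scores. One subtraction cancels the small eigenvalues. The device is the leave-one-out step familiar from Stein's method (Stein, 1972).

ZLK place their proof in Section S4 of a supplement, which we have not seen. Our arguments use none of their results, and we do not treat their sample-based Theorems 3.1–3.7.

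The rest of the article proceeds as follows. Section 2 sets out the iteration, the counterexamples and the general theorem. Section 3 treats the specific models, and Section 4 concludes. Complete proofs are in the Appendix.

## 2. Methodology

### 2.1 Functional linear operator quantile regression model

In (1.1), $\mathcal T$ is a compact interval and $\beta\mapsto\mathcal L_X\beta$ is linear, with any intercept included in $\beta$. The noise $\varepsilon$ is independent of $X$. The variable $\varepsilon(t)$ has distribution function $F_t$ and density $f_t$, with $F_t(0)=\tau$. All processes are jointly measurable.

The three models of ZLK share the form

$$
(\mathcal L_X\beta)(t)=a(t)+\langle X_t-\mu_t,\,b(t)\rangle,\qquad \beta=(a,b),\quad \mu_t=\mathrm EX_t, \tag{2.1}
$$

where $X_t$ and $b(t)$ lie in a Hilbert space $\mathcal G$:

1. the varying coefficient model has $\mathcal G=\mathbb R$ and $X_t=X(t)$;
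2. the functional linear model has $\mathcal G=L_2(\mathcal S)$ and $X_t=X(\cdot)$;
3. the model with a known history index $\omega$ has $\mathcal G=\mathbb R$ and $X_t=\int_0^\Delta\omega(s)X(t-s)\,ds$.

### 2.2 Estimation strategy

For a current coefficient $\beta$, define the error of the fit and the quantile score by

$$
u(t)=\{\mathcal L_X(\beta-\beta_\tau)\}(t),\qquad S(t)=\mathbb I\{Y(t)\le(\mathcal L_X\beta)(t)\}-\tau .
$$

Let $w(t)>0$ be a deterministic approximation to $f_t(0)$. The surrogate printed in ZLK is

$$
\widetilde Y^{\rm av}(t)=(\mathcal L_X\beta)(t)-\frac{\int_{\mathcal T}S(s)\,ds}{\int_{\mathcal T}w(s)\,ds}. \tag{2.2}
$$

The gradient of the integrated check loss, however, is $\mathcal L_X^*$ applied to the function $S$ itself. We therefore use the surrogate of Chen et al. (2020) at each time point:

$$
\widetilde Y(t)=(\mathcal L_X\beta)(t)-\frac{S(t)}{w(t)}. \tag{2.3}
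$$

With $c$ and $C_L$ as in Condition 3 below, call a measurable weight *admissible with tolerance* $h\ge0$ if, for all $t$,

$$
w(t)\ge c/2,\qquad |w(t)-f_t(0)|\le C_L\{\mathrm E|u(t)|+h\}. \tag{2.4}
$$

The Lipschitz property of $f_t$ gives the second inequality for each of the following weights:

- $f_t(0)$, with $h=0$;
- the density at zero of the current residual, $\mathrm Ef_t\{u(t)\}$, with $h=0$;
- its smoothed version $\int K(z)\,\mathrm Ef_t\{u(t)+\ell z\}\,dz$, used in Algorithm 1 of ZLK, with $h=\ell\int|z|K(z)\,dz$. Here $\ell$ is a bandwidth and $K$ is a probability density with finite first moment.

Replacing $w$ by $\max(w,c/2)$ secures the first inequality and preserves the second. It changes nothing when $C_L\{\mathrm E|u(t)|+h\}\le c/2$.

> **Algorithm 1.** Start from $\beta^{(0)}$. For $k=1,2,\ldots$, form (2.3) at $\beta^{(k-1)}$ with a weight that is admissible with tolerance $h_k$. Let $\beta^{(k)}$ be the population least squares coefficient of this surrogate.

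### 2.3 Theoretical guarantees

The first three conditions are those of ZLK.

**Condition 1.** $\mathrm E\|X\|^2<\infty$, and the covariance operator of $X$ has positive eigenvalues.

**Condition 2.** $\|\beta_\tau\|<\infty$.

**Condition 3.** For all $t$, the density $f_t$ is bounded and $C_L$-Lipschitz, and $f_t(0)>c>0$.

Write $\delta^{(k)}=\beta^{(k)}-\beta_\tau$. For the surrogate (2.2) and the $L_2$ coefficient norm, the ZLK theorem asserts that Conditions 1–3 imply the following.

- (a) The least squares step has a unique solution in the range of $\Gamma_{XX}=\mathrm E[\mathcal L_X^*\mathcal L_X]$.
- (b) $\|\delta^{(1)}\|=O(\|\delta^{(0)}\|^2)$.
- (c) $\|\delta^{(k)}\|=O(\|\delta^{(0)}\|^{2k})$.

Their bounds also display a factor formed from $\mathrm E(\mathcal L_X\mathcal L_X^*\mathcal L_X)$. We read it as a bounded operator that does not depend on the start, and absorb it in the constants.

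**Proposition 2.1.** *Each of the following occurs in a functional linear model with intercept that satisfies Conditions 1–3.*

*(i) With surrogate (2.2) and any positive weights, there are starts $\beta^{(0)}\ne\beta_\tau$, arbitrarily close to $\beta_\tau$ in the uniform norm, for which $\beta^{(k)}=\beta^{(0)}$ for all $k$. The iteration is also stationary at the least squares start recommended by ZLK, which differs from $\beta_\tau$. Thus (b) and (c) fail.*

*(ii) With surrogate (2.3), a Gaussian predictor and weight $f_t(0)$ or $\mathrm Ef_t\{u(t)\}$, the ratio $\|\delta^{(1)}\|/\|\delta^{(0)}\|^2$ is unbounded on every $L_2$ neighbourhood of $\beta_\tau$.*

*(iii) With either surrogate and any of the three weights above, there are starts arbitrarily close to $\beta_\tau$ for which the least squares step has no solution in $L_2$. Thus (a) fails.*

So the surrogate must be changed, and that change alone is not enough. For the corrected theorem, let $\nu$ be a probability measure on $\mathcal T$, and put

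$$
\|g\|_p=\Big(\mathrm E\int|g(t)|^p\,d\nu(t)\Big)^{1/p}.
$$

The least squares step minimizes $\|\widetilde Y-\mathcal L_X\beta\|_2$ over a Hilbert space $(\mathcal H,\|\cdot\|)$ containing $\beta_\tau$. Normalized Lebesgue measure gives the criterion of ZLK, and a point mass gives regression at one time point.

**Condition 4.** There are $\gamma>0$ and $M<\infty$ such that, for all $\beta\in\mathcal H$,

$$
\gamma\|\beta\|^2\le\|\mathcal L_X\beta\|_2^2,\qquad \|\mathcal L_X\beta\|_3^3\le M\|\beta\|^3 .
$$

**Remark 2.1.** The constant $M$ plays the part of the third-moment factor in ZLK. Condition 4 holds for every finite-dimensional identifiable model whose fitted values have finite $\|\cdot\|_3$ norm. This includes models 1 and 3 at a fixed $t$ when $X_t$ is nondegenerate and $\mathrm E|X_t|^3<\infty$.

For model 2 at a fixed $t$, one may take $\mathcal H$ to be the closure of the fitted values in $L_2(P)$. Then $\gamma=1$, and the condition is the moment comparison of Belloni and Chernozhukov (2011), which Gaussian predictors satisfy. With infinitely many eigenvalues it fails for the coefficient norm of model 2. Section 3 treats that case.

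**Theorem 2.1.** *Assume Conditions 2–4 and run Algorithm 1 from any $\beta^{(0)}\in\mathcal H$. Put $e_k=\|\beta^{(k)}-\beta_\tau\|$ and $C=C_L\max(3M,2M^{2/3})/(c\gamma)$.*

*(a) The operator $\Gamma_{XX}$ is invertible on $\mathcal H$, and every step has a unique solution in $\mathcal H$.*

*(b) $e_k\le Ce_{k-1}(e_{k-1}+h_k)$. In particular, $e_1\le Ce_0^2$ when $h_1=0$.*

*(c) If all $h_j=0$, then*

$$
e_k\le C^{2^k-1}e_0^{2^k}. \tag{2.5}
$$

*If $h_j\le(2C)^{2^{j-1}-1}e_0^{2^{j-1}}$ for all $j$, then (2.5) holds with $2C$ in place of $C$. If all $h_j\le h$ and $q=C(e_0+h)\le1$, then $e_k\le q^ke_0$.*

**Remark 2.2.** When $Ce_0\le1$, the bound (2.5) implies $e_k\le C^{2k-1}e_0^{2k}$, which has the exponents printed in ZLK. The last assertion of (c) covers a fixed bandwidth. The idea of shrinking the bandwidth with the current error is from Chen et al. (2020).

**Remark 2.3.** A one-step bound survives without Condition 4. If the fitted values lie in $L_2(P\otimes\nu)$, the least squares fit exists uniquely in their closure. Under Condition 3, its error $v$ satisfies

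$$
\|v\|_2\le (C_L/c)\big(3\|u\|_4^2+2h\|u\|_2\big). \tag{2.6}
$$

## 3. Specific functional quantile regression models

We now consider (2.1) and measure the error in the coefficients themselves. Suppressing $t$, write

$$
X_t-\mu_t=\sum_m\zeta_m\phi_m,\qquad \rho_m=\mathrm E\zeta_m^2,\qquad R=\|X_t-\mu_t\|,
$$

where the eigenfunctions $\phi_m$ form an orthonormal basis of $\mathcal G$. In this section Condition 1 is imposed on each $X_t$, so every $\rho_m>0$. If the covariance has a kernel, replace $\mathcal G$ by its orthogonal complement. In models 1 and 3 the sum has one term.

**Condition 5.** There is $B<\infty$ such that, for all $t$ and $m$,

$$
\text{(i)}\ \ \mathrm E(\zeta_m\mid\zeta_j,\ j\ne m)=0,\qquad\qquad \text{(ii)}\ \ \mathrm E(\zeta_m^2R)\le B\rho_m .
$$

**Remark 3.1.** In models 1 and 3, part (i) is automatic, and part (ii) reads $\mathrm E|X_t-\mu_t|^3\le B\operatorname{Var}X_t$. In model 2, part (i) holds for independent scores. By the Cauchy–Schwarz inequality, part (ii) follows from the usual bound $\mathrm E\zeta_m^4\le\kappa\rho_m^2$ (Hall and Horowitz, 2007). Gaussian predictors thus satisfy both parts. The predictor in Proposition 2.1(iii) satisfies part (ii), so part (i) cannot simply be dropped.

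Define the error at time $t$ by

$$
e_k(t)=|a^{(k)}(t)-a_\tau(t)|+B\,\|b^{(k)}(t)-b_\tau(t)\|.
$$

If $\sup_t\|\mu_t\|<\infty$, using the uncentred intercept $a-\langle\mu_t,b\rangle$ changes this by at most a constant factor.

**Theorem 3.1.** *In model (2.1), assume Conditions 1–3 and 5. Run Algorithm 1 from any $\beta^{(0)}\in L_2(\mathcal T;\mathbb R\times\mathcal G)$, and put $C=8C_L/c$.*

*(a) Every step has a unique least squares solution at each $t$. These solutions form an element of $L_2(\mathcal T;\mathbb R\times\mathcal G)$, which is the unique minimizer of the time-integrated criterion.*

*(b) For every $t$, $e_k(t)\le Ce_{k-1}(t)\{e_{k-1}(t)+h_k\}$.*

*(c) The conclusions of Theorem 2.1(c) hold for $e_k(t)$ at each $t$. They also hold for $\bar e_k=\sup_te_k(t)$ if $\bar e_0<\infty$. In that case, when all $h_j=0$,*

$$
\|e_k\|_{L_2(\mathcal T)}\le(C\bar e_0)^{2^k-1}\|e_0\|_{L_2(\mathcal T)}. \tag{3.1}
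$$

**Remark 3.2.** By Proposition 2.1(ii), $\bar e_0$ in (3.1) cannot be replaced by $\|e_0\|_{L_2(\mathcal T)}$. This is an instance of the known failure of superposition operators to be differentiable on $L_2$; see Tröltzsch (2010).

Uniqueness in (a) holds in the whole coefficient space. We do not claim that the solution lies in the range of $\Gamma_{XX}$. Indeed, $\beta^{(0)}=\beta_\tau$ gives $\beta^{(1)}=\beta_\tau$, which need only lie in the closure of that range.

## 4. Concluding remarks

Given the predictor, the pointwise surrogate has mean equal to the true quantile plus a remainder. With zero tolerance, this remainder is of second order in the current error, and a least squares step merely projects it. Both theorems are bounds on that projection.

The convergence guarantees are local, since (2.5) gives convergence only when $Ce_0<1$. They also assume independent noise and exact population moments. Sparse sampling, measurement error and estimation of the history index require a separate analysis.

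## Appendix: Proofs

### A.1 The remainder

Consider one step from $\beta$, and set

$$
C_0=\frac{2C_L}{c},\qquad r_t(x)=x-\frac{F_t(x)-\tau}{w(t)}.
$$

Since $S(t)=\mathbb I\{\varepsilon(t)\le u(t)\}-\tau$ and $\varepsilon$ is independent of $X$,

$$
\mathrm E\{\widetilde Y(t)\mid X\}=(\mathcal L_X\beta_\tau)(t)+r_t\{u(t)\}. \tag{A.1}
$$

We have $r_t(0)=0$ and $r_t'(x)=\{w(t)-f_t(x)\}/w(t)$. Condition 3 and (2.4) therefore give

$$
|r_t'(x)|\le C_0\{|x|+\mathrm E|u(t)|+h\},\qquad |r_t(x)|\le C_0|x|\{\tfrac12|x|+\mathrm E|u(t)|+h\}. \tag{A.2}
$$

### A.2 Proof of Theorem 2.1

It suffices to prove (a) and (b) for $k=1$.

(a) By Condition 4, the map $A:\beta\mapsto\mathcal L_X\beta$ from $\mathcal H$ to $L_2(P\otimes\nu)$ is bounded and bounded below. Hence $\Gamma_{XX}=A^*A$ is invertible. Since $S/w$ is bounded, $\widetilde Y\in L_2(P\otimes\nu)$. The unique minimizer is $\Gamma_{XX}^{-1}A^*\widetilde Y$.

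(b) Let $v=\mathcal L_X(\beta^{(1)}-\beta_\tau)$. The least squares residual is orthogonal to $v$, and $v$ is a function of $(X,t)$. By (A.1), (A.2) and Hölder's inequality,

$$
\gamma e_1^2\le\|v\|_2^2=\mathrm E\int v\,r_t(u)\,d\nu
\le C_0\|v\|_3\|u\|_3\big(\tfrac32\|u\|_3+h_1\big).
$$

Here we used Jensen's inequality to bound the $\|\cdot\|_3$ norm of $t\mapsto\mathrm E|u(t)|$ by $\|u\|_3$. Now insert $\|v\|_3\le M^{1/3}e_1$ and $\|u\|_3\le M^{1/3}e_0$, and divide by $\gamma e_1$ if $e_1>0$.

(c) If all $h_j=0$, then (b) says $Ce_k\le(Ce_{k-1})^2$, which gives (2.5). Next let $d_j=(2C)^{2^j-1}e_0^{2^j}$. If $e_{j-1}\le d_{j-1}$ and $h_j\le d_{j-1}$, then $e_j\le2Cd_{j-1}^2=d_j$. Finally, if $e_{j-1}\le e_0$ and $h_j\le h$, then $e_j\le qe_{j-1}\le e_0$. Induction proves both remaining claims. ∎

For (2.6), note that (A.1) makes $v$ the orthogonal projection of $r_t(u)$ onto the closure of the fitted values. Thus $\|v\|_2\le\|r_t(u)\|_2$, and (A.2) gives the bound.

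### A.3 Proof of Theorem 3.1

Take $k=1$, fix $t$, and suppress it. Write $(a,b)$ for the current coefficient error and $b_m=\langle b,\phi_m\rangle$. Then

$$
u=a+\sum_m b_m\zeta_m,\qquad e_0=|a|+B\|b\|.
$$

Summing Condition 5(ii) over $m$ gives $(\mathrm ER^2)^{3/2}\le\mathrm ER^3\le B\,\mathrm ER^2$. Hence $(\mathrm ER^2)^{1/2}\le B$, and so $\mathrm E|u|\le(\mathrm Eu^2)^{1/2}\le e_0$.

By (A.1), the normal equations for the new error $(a^+,b^+)$ are $a^+=\mathrm Er(u)$ and $\rho_mb_m^+=\mathrm E\{\zeta_mr(u)\}$. The variable $u-b_m\zeta_m$ depends only on the other scores, and $r$ has at most linear growth. Condition 5(i) therefore allows us to subtract a term with mean zero:

$$
\rho_mb_m^+=\mathrm E\big[\zeta_m\{r(u)-r(u-b_m\zeta_m)\}\big]. \tag{A.3}
$$

(a) A $C_L$-Lipschitz density satisfies $f(x)^2/C_L\le\int f=1$. Thus $0\le f/w\le\Lambda:=2\sqrt{C_L}/c$. Since $c<f(0)\le\sqrt{C_L}$, we have $\Lambda>2$, and so $|r'|\le\Lambda$. Then $|a^+|\le\Lambda e_0$, and (A.3) gives $|b_m^+|\le\Lambda|b_m|$.

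The normal equations consequently define a unique element of $\mathbb R\times\mathcal G$, with $e_1\le2\Lambda e_0$. It is measurable in $t$ by Fubini's theorem, and square integrable by this bound. As the unique minimizer at every $t$, it is the unique minimizer of the integral, up to null sets.

(b) Both $u$ and $u-b_m\zeta_m$ are at most $|a|+\|b\|R$ in absolute value. Apply the mean value theorem in (A.3), followed by (A.2) and Condition 5(ii):

$$
\rho_m|b_m^+|\le C_0|b_m|\,\mathrm E\big[\zeta_m^2(|a|+\|b\|R+e_0+h_1)\big]\le C_0\,\rho_m|b_m|\,(2e_0+h_1).
$$

The eigenvalue cancels, leaving $\|b^+\|\le C_0(2e_0+h_1)\|b\|$. The second bound in (A.2) gives $|a^+|\le C_0(2e_0+h_1)e_0$. Therefore

$$
e_1\le2C_0e_0(2e_0+h_1)\le Ce_0(e_0+h_1).
$$

(c) The induction in Section A.2 applies to (b) at each $t$, and to its supremum over $t$. When all $h_j=0$, it gives $e_k(t)\le(C\bar e_0)^{2^k-1}e_0(t)$, and integration yields (3.1). ∎

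### A.4 Proof of Proposition 2.1

Take $\mathcal T=[-1,1]$, $\tau=1/2$ and $\beta_\tau=0$. Let $Z$ be standard normal and independent of $X$, with distribution function $\Phi$. In (i) and (ii), $X$ is any centred Gaussian element of $L_2(\mathcal S)$ with injective covariance.

**(i)** Let

$$
\varepsilon(t)=\chi_t(Z),\qquad \chi_t(x)=x+\tfrac t2(1-\cos x).
$$

We have $\chi_t(0)=0$, $\chi_t'(0)=1$, $\tfrac12\le\chi_t'\le\tfrac32$ and $|\chi_t''|\le\tfrac12$. Hence $\varepsilon(t)$ has median zero, and its density $f_t\{\chi_t(x)\}=\Phi'(x)/\chi_t'(x)$ satisfies Condition 3.

Since $\chi_{-t}(-x)=-\chi_t(x)$, we have $F_{-t}(-x)=1-F_t(x)$. Start from intercept $\theta t$ and slope zero. The function $t\mapsto F_t(\theta t)-\tfrac12$ is odd, so

$$
\mathrm E\Big\{\int_{-1}^1S(t)\,dt\ \Big|\ X\Big\}=\int_{-1}^1\{F_t(\theta t)-\tfrac12\}\,dt=0.
$$

Thus $\mathrm E(\widetilde Y^{\rm av}\mid X)=\mathcal L_X\beta^{(0)}$, whatever the weights, and every step returns $\beta^{(0)}$. Its error is proportional to $|\theta|$. Letting $\theta\to0$ contradicts (b) and (c).

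Finally, $\mathrm E\{Y(t)\mid X\}=\tfrac t2(1-e^{-1/2})$. The least squares start is therefore the case $\theta=(1-e^{-1/2})/2$.

**(ii)** Let $\varepsilon(t)=Z$. Start from slope zero and intercept $\mathbb I_J$, where $J$ is an interval of length $|J|$. On $J$, the weight $w$ equals $\Phi'(0)$ or $\Phi'(1)$. By (A.1), the new slope is zero and the new intercept is $\lambda\mathbb I_J$, where

$$
\lambda=1-\{\Phi(1)-\tfrac12\}/w .
$$

Because $\Phi'(1)<\Phi(1)-\tfrac12<\Phi'(0)$, we have $\lambda\ne0$. As $|J|\to0$,

$$
\|\delta^{(0)}\|=|J|^{1/2}\to0,\qquad \|\delta^{(1)}\|/\|\delta^{(0)}\|^2=|\lambda|\,|J|^{-1/2}\to\infty .
$$

**(iii)** Let $\varepsilon(t)=Z$ again. Take independent standard normal variables $\eta,\xi_2,\xi_3,\ldots$ and an orthonormal basis $\{\psi_m\}$ of $L_2(\mathcal S)$. Put $g=\eta^3-3\eta$ and

$$
X=\eta\psi_1+\sum_{m\ge2}\frac1m\Big(\xi_m+\frac gm\Big)\psi_m .
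$$

The variables $1,\eta,g,\xi_2,\ldots$ are orthogonal, so $\mathrm E\|X\|^2<\infty$ and the covariance is injective. Every linear functional of $X$ is an orthogonal sum of a multiple of $\eta$, a multiple of $g$ and a centred Gaussian variable. Its $L_4(P)$ norm is thus at most a fixed multiple of its $L_2(P)$ norm. By Remark 3.1, Condition 5(ii) holds.

Start from intercept zero and slope $\theta\psi_1$, with $\theta\ne0$. Nothing depends on $t$, so the two surrogates coincide. Their conditional mean is

$$
r=\theta\eta-\{\Phi(\theta\eta)-\tfrac12\}/w .
$$

Three Gaussian integrations by parts give

$$
\mathrm E(rg)=-\frac{\theta^3}{w}\,\mathrm E\Phi'''(\theta\eta)=\frac{\theta^3}{w\sqrt{2\pi}\,(1+\theta^2)^{3/2}}\ne0. \tag{A.4}
$$

Suppose that a minimizer exists in $L_2$. Then, for almost every $t$, its fit

$$
U=a+b_1\eta+\sum_{m\ge2}\frac{b_m}{m}\Big(\xi_m+\frac gm\Big),\qquad \sum_m b_m^2<\infty,
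$$

satisfies the normal equations $\mathrm E\{(r-U)(\xi_m+g/m)\}=0$ for all $m\ge2$. Since $\mathrm E(r\xi_m)=0$ and $\mathrm E(U\xi_m)=b_m/m$, these read

$$
b_m=\mathrm E\{(r-U)g\},\qquad m\ge2 .
$$

The right side does not depend on $m$, so square summability forces it to be zero. Then $U=a+b_1\eta$ and $\mathrm E(rg)=\mathrm E(Ug)=0$, contradicting (A.4). ∎
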